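# ON THE LOGARITHMIC GAP OF RELAXATIONS OF THE QUADRATIC BOOLEAN PROBLEM POLYTOPE

Claude

*Autonomous unpublished manuscript*

The gap of a relaxation of the quadratic Boolean problem polytope in $n$ variables is the factor by which the polytope must be dilated about its barycentre to contain the relaxation. We prove that the Lasserre relaxation of level $k$ has gap $\Theta(\log(2n/k))$ for all $1\le k\le n$. The lower bound survives branching on coordinates with up to $2^k$ leaves. For fixed $d$ and large $n$, every relaxation with a semidefinite lift of size $n^d$ has gap $\Omega(d^{-1}\log n)$. Finally, there is $c>0$ such that no polynomial algorithm approximates the problem within $c\log n$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O((\log\log n)^3)})$. This matches the known algorithms up to a constant factor.

## I. Introduction

The quadratic Boolean problem asks for the maximum $\operatorname{opt}(f)$ of an *objective*

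$$f(x)=\sum_{i<j}a_{ij}x_ix_j+\sum_i p_ix_i,\qquad x\in\{-1,1\}^n. \tag{1}$$

An objective has mean zero, so $\operatorname{opt}(f)>0$ unless $f=0$. It is multilinear, so $\operatorname{opt}(f)$ is also its maximum on $[-1,1]^n$.

Let $M_n$ be the set of symmetric matrices with $y_{ij}=x_ix_j$ for $i\ne j$ and $y_{ii}=x_i$, where $x\in\{-1,1\}^n$. Then $f$ is a linear function on the *QBP-polytope* $\mathrm{CH}(M_n)$, the convex hull of $M_n$. Isachenko [11] showed that the faces $y_{ij}=\pm1$ are copies of $\mathrm{CH}(M_{n-1})$, and that facets remain facets under lifting by zero coefficients. The aim was to obtain partial descriptions for use in linear programming and branch-and-bound. We ask how accurate such descriptions can be.

A *relaxation* is a convex set $P\supseteq\mathrm{CH}(M_n)$ of symmetric matrices. The zero matrix is the barycentre of $M_n$ and an interior point of the polytope. Put

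$$\operatorname{gap}(P)=\inf\{\lambda>0 : P\subseteq\lambda\,\mathrm{CH}(M_n)\}=\sup_{f\ne0}\frac{\sup_P f}{\operatorname{opt}(f)}.$$

A *pseudo-expectation of level $k$* is a linear functional $\tilde E$ on polynomials of degree at most $2k$ such that

$$\tilde E1=1,\qquad \tilde Ep^2\ge0\quad(\deg p\le k),\qquad \tilde E[(x_i^2-1)p]=0\quad(\deg p\le 2k-2).$$

Its value depends only on the restriction of the polynomial to $\{-1,1\}^n$. The *Lasserre relaxation* $\mathrm{Las}_k(n)$ [16] consists of the matrices with $y_{ij}=\tilde Ex_ix_j$ for $i\neq j$ and $y_{ii}=\tilde Ex_i$.

A nonnegative function of $k$ Boolean variables is the square of a polynomial of degree at most $k$. Hence $\mathrm{Las}_k(n)$ satisfies every valid inequality in at most $k$ variables. These include all facets zero-lifted from $\mathrm{CH}(M_{k-1})$, and the exact subgraph constraints of order $k$ studied in [8].

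Throughout, $\log$ has base 2, and $c,C$ denote positive absolute constants. The closest earlier results known to us are the following. The upper bound in the first is from [6, 19, 22], and the lower bound is from [1].

PROPOSITION 1.1. $\operatorname{gap}(\mathrm{Las}_1(n))=\Theta(\log n)$.

The second is due to Minzer and Zheng [20], following [2, 14].

PROPOSITION 1.2. *For every $\varepsilon>0$, approximating (1) within $(\log n)^{1-\varepsilon}$ is NP-hard under quasi-polynomial reductions.*

It is also known that the Lasserre hierarchy needs linearly many levels to become exact [17]. Constant gaps for the maximum cut problem persist for all semidefinite formulations of polynomial size [5].

In Sections II and III we prove that

$$\operatorname{gap}(\mathrm{Las}_k(n))=\Theta(\log(2n/k))\qquad(1\le k\le n).$$

Thus even level $n^{0.99}$ improves on the first level by at most a constant factor. In Section IV we extend the lower bound to branching on the faces $y_{ij}=\pm1$ and to semidefinite lifts of polynomial size. These results are unconditional. In Section V we replace the factor in Proposition 1.2 by the optimal order $c\log n$, using a reduction of time $n^{O((\log\log n)^3)}$.

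## II. An upper bound for the Lasserre relaxations

We condition on a few variables, as in [4], and bound the remaining covariance in the operator norm $\|\cdot\|$. Related decompositions of probability measures appear in [7]. The rounding below combines the Gaussian truncation of [6] with Krivine's sine transformation [15].

For an objective (1), write $A(X)=\sum_{i<j}a_{ij}X_{ij}$. The entrywise product of matrices is denoted by $\circ$.

PROPOSITION 2.1. *Let $\Sigma\succeq0$, $\Sigma_{ii}\le1$ and $\|\Sigma\|\le q$, where $q\ge2$. Then*

$$A(\Sigma)\le(1+1/q)^2\,(2\ln(q+1)+4)\operatorname{opt}(f).$$

*Proof.* If $\xi$ is a random vector in $[-1,1]^n$ with the same law as $-\xi$, then

$$A(E\xi\xi^T)=Ef(\xi)\le\operatorname{opt}(f). \tag{2}$$

Let $X$ be symmetric with zero diagonal and $\|X\|\le1/2$. Since $\|X^{\circ j}\|\le\|X\|^j$, the entrywise sine of $\pi X/2$ has norm at most $\sinh(\pi/4)<1$. Adding $I$ to it gives a covariance matrix with unit diagonal. By the arcsine formula, the signs of the corresponding Gaussian vector have correlations $X_{ij}$. Thus $A(X)\le\operatorname{opt}(f)$.

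Deleting the diagonal of a matrix at most doubles its norm. Therefore every symmetric $X$ satisfies

$$|A(X)|\le4\|X\|\operatorname{opt}(f). \tag{3}$$

Now raise the diagonal entries of $\Sigma$ to 1. This preserves $A(\Sigma)$ and leaves $\|\Sigma\|\le q+1$. Let $g$ be a centred Gaussian vector with covariance $\Sigma$. Put $t=\sqrt{2\ln(q+1)}$ and $\phi(u)=\max(-t,\min(t,u))$. If $c_j$ are the orthonormal Hermite coefficients of the odd function $\phi$, then

$$E\,\phi(g)\phi(g)^T=c_1^2\Sigma+X,\qquad X=\sum_{j\ge3}c_j^2\,\Sigma^{\circ j}.$$

We have $c_1=\Pr(|g_1|\le t)\ge q/(q+1)$ and

$$\sum_{j\ge3}c_j^2\le E(\phi(g_1)-g_1)^2\le e^{-t^2/2}=\frac1{q+1}.$$

The Schur product theorem gives $0\preceq\Sigma^{\circ j}\preceq(q+1)I$, so $\|X\|\le1$. Applying (2) to $\phi(g)/t$ and (3) to $X$, we obtain $c_1^2A(\Sigma)\le(t^2+4)\operatorname{opt}(f)$. ∎

Let $\tilde E$ have level $k$. Let $e$ be a polynomial of degree $t<k$ which is $0/1$-valued on the cube, with $\tilde Ee>0$. Since $\tilde E[ep^2]=\tilde E(ep)^2$ for $\deg p\le k-t$, the functional $p\mapsto\tilde E[ep]/\tilde Ee$ is a pseudo-expectation of level $k-t$. We say that it is obtained by *conditioning on $e$*.

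THEOREM 2.1. *For $1\le k\le n$ we have $\operatorname{gap}(\mathrm{Las}_k(n))\le C\log(2n/k)$.*

*Proof.* Let $\tilde E$ have level $k$. Choose a uniformly random set $S$ of $t=k-1$ indices. For $\alpha\in\{-1,1\}^S$, let $e_\alpha$ be the indicator of $x_S=\alpha$. The numbers $\tilde Ee_\alpha$ form a probability distribution.

If $\tilde Ee_\alpha=0$, then $\tilde E[e_\alpha p]=0$ for all $p$ of degree at most 2. Indeed, with $x_0=1$, the matrix $(\tilde E[e_\alpha x_ix_j])_{0\le i,j\le n}$ is positive semidefinite and has zero diagonal.

Choose $\alpha$ from this distribution and condition on $e_\alpha$. We obtain a mean vector $b\in[-1,1]^n$ and a positive semidefinite covariance matrix with diagonal at most 1. Let $\Sigma$ be the average of this matrix over $S$ and $\alpha$. Then

$$\tilde Ef=Ef(b)+A(\Sigma)\le\operatorname{opt}(f)+A(\Sigma).$$

If $k=1$, then $\|\Sigma\|\le n$. Let $k\ge2$. A variance is at most the second moment about any constant. Hence, for $v\in\mathbb R^n$,

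$$\begin{aligned}v^T\Sigma v&\le E_S\,\tilde E\Big(\sum_iv_ix_i-\frac nt\sum_{i\in S}v_ix_i\Big)^2\\&=\frac{n(n-t)}{t(n-1)}\Big(\|v\|_2^2-\frac1n\tilde E\Big(\sum_iv_ix_i\Big)^2\Big)\le\frac nt\|v\|_2^2.\end{aligned}$$

The equality is the variance formula for sampling without replacement, which is a polynomial identity. In both cases $\|\Sigma\|\le2n/k$, and Proposition 2.1 applies. ∎

## III. A lower bound for the Lasserre relaxations

It is convenient to work with quadratic forms on a solid cube and to remove their diagonal afterwards by replicating variables, a device used in [2].

PROPOSITION 3.1. *Let $F(w)=w^TQw$ be a quadratic form. Introduce $R$ variables $x_{u,1},\dots,x_{u,R}$ for each $w_u$, with average $\bar x_u$. Then $F(\bar x)-\operatorname{tr}Q/R$ agrees on sign vectors with an objective $f$. If $F\le\gamma$ whenever $\|w\|_\infty\le1$, then $\operatorname{opt}(f)\le\gamma-\operatorname{tr}Q/R$.*

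*Proof.* The coefficient of $x_{u,r}^2$ in $F(\bar x)$ is $Q_{uu}/R^2$. These coefficients sum to $\operatorname{tr}Q/R$. Also $\|\bar x\|_\infty\le1$. ∎

We shall construct linear forms $\ell_i$, each with $K$ terms. Every vector in the solid cube with mean square well above $1/K$ will make many of them large. Nevertheless, a pseudo-expectation on sign vectors will satisfy all the equations $\ell_i^2=1$.

Fix $k\ge1$ and $K=4^s$ with $s\ge1$. Put

$$G=\mathbb F_2^{2s},\qquad m=4k\,2^{18K},\qquad N=8K\,8^Km.$$

For $1\le i\le N$ and $a\in G$, choose indices $j(i,a)\in\{1,\dots,m\}$ and signs $\sigma_{ia}$, all independently and uniformly. Define

$$\ell_i(z)=K^{-1/2}\sum_{a\in G}\sigma_{ia}z_{j(i,a)}.$$

PROPOSITION 3.2. *With probability at least $2/3$, every $z\in[-1,1]^m$ with $\|z\|_2^2/m>45/K$ satisfies $\ell_i(z)\ge2$ for at least $4Km$ indices $i$.*

*Proof.* Fix such a $z$. Then $\sqrt K\,\ell_i(z)$ is a sum of $K$ independent copies of a symmetric variable $\xi$ with $|\xi|\le1$ and $E\xi^2>5\theta^2$, where $\theta=3/\sqrt K$. For some $h\ge0$,

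$$\Pr(|\xi|\ge2^h\theta)\ge\tfrac12\,8^{-h}.$$

Otherwise we would have $E\xi^2\le\theta^2+\frac12\sum_{h\ge0}4^{h+1}8^{-h}\theta^2=5\theta^2$. Since $2^h\theta\le1$, the number $K/2^h$ is an integer.

Require the first $K/2^h$ summands to be at least $2^h\theta$, and the sum of the others to be nonnegative. As $(3h+2)/2^h\le5/2$, this gives

$$\Pr(\ell_i(z)\ge3)\ge\tfrac12\,2^{-(3h+2)K/2^h}\ge8^{-K}.$$

The expected number of such indices $i$ is at least $8Km$. By Chernoff's inequality, there are fewer than $4Km$ with probability at most $e^{-Km}$.

The cube contains at most $(2\sqrt K+1)^m\le2^{Km}$ points of the grid $K^{-1/2}\mathbb Z^m$. With probability at least $1-(2/e)^{Km}>2/3$, every grid point satisfying the norm condition therefore has $4Km$ indices with $\ell_i\ge3$. Round an arbitrary $z$ to the grid, away from zero in each coordinate. This preserves the norm condition and changes each $\ell_i(z)$ by at most 1. ∎

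Regard subsets as vectors over $\mathbb F_2$. Let $\mathcal H$ be the space of subsets of $G$ with even cardinality and zero sum. Every nonempty member of $\mathcal H$ has at least four elements.

For $T=(T_1,\dots,T_N)\in\mathcal H^N$, let $|T|$ be the number of nonempty components. Let $\partial T$ be the set of indices occurring an odd number of times among the $j(i,a)$ with $a\in T_i$. The map $\partial$ is linear.

PROPOSITION 3.3. *With probability at least $2/3$, we have $|\partial T|\ge|T|$ whenever $|T|\le4k$.*

*Proof.* Fix $T$ with $1\le|T|=t\le4k$. It involves $u$ positions $(i,a)$, where $4t\le u\le Kt$.

If $|\partial T|<t$, these positions carry at most $(u+t)/2$ distinct indices. Thus at least $3t/2$ positions repeat an earlier index. This has probability at most $2^{Kt}(Kt/m)^{3t/2}$.

There are at most $\binom Nt2^{Kt}$ choices of $T$. Using $N/m\le2^{5K}$ and $4eK^{3/2}\le4^K$, we bound the total probability of failure by

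$$\sum_{t=1}^{4k}\Big(e\,\frac Nm\,4^KK^{3/2}\sqrt{t/m}\Big)^t\le\sum_{t\ge1}4^{-t}=\frac13.\qquad∎$$

Fix indices and signs satisfying both propositions. The next construction is that of Grigoriev [10] and Schoenebeck [25], in the form used for linear codes by Tulsiani [26]. We apply it to a coset of the first order Reed–Muller code consisting of bent functions.

PROPOSITION 3.4. *There is a pseudo-expectation of level $k$ in $z_1,\dots,z_m$ such that*

$$\tilde E[(\ell_i^2-1)p]=0\qquad(1\le i\le N,\ \deg p\le2k-2).$$

*Proof.* Put

$$\beta(a)=(-1)^{a_1a_2+\dots+a_{2s-1}a_{2s}},\qquad \omega(T)=\prod_i\prod_{a\in T_i}\beta(a)\sigma_{ia}.$$

Then $\omega$ is a character of $\mathcal H^N$. Call a set $S$ with $|S|\le2k$ *derivable* if $S=\partial T$ for some $T$ with $|T|\le4k$. Proposition 3.3 gives $|T|\le2k$. It also shows that $T$ is unique, since the sum of two choices has size at most $4k$ and is annihilated by $\partial$.

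Write $z^S=\prod_{j\in S}z_j$. Set $\tilde Ez^S=\omega(T)$ if $S$ is derivable, and $\tilde Ez^S=0$ otherwise. Extend by linearity and the rule $z_j^2=1$.

If $S,S'$ are derivable and $|S\triangle S'|\le2k$, then $S\triangle S'$ is derivable and the signs multiply. So, on sets of size at most $k$, having a derivable symmetric difference is an equivalence relation. The matrix $(\tilde Ez^{S\triangle S'})$ is block diagonal with respect to its classes. On the class of $S_0$, the entries are $\tilde Ez^{S\triangle S_0}\cdot\tilde Ez^{S'\triangle S_0}$. Hence the matrix is positive semidefinite, and $\tilde E$ is a pseudo-expectation.

Since $2k+1\le4k$, we also have

$$\tilde Ez^{S'}=\omega(T)\,\tilde Ez^S\quad\text{if } |S|,|S'|\le2k,\ \ S\triangle S'=\partial T,\ \ |T|\le1. \tag{4}$$

Fix $i$ and put $\zeta_a=\beta(a)\sigma_{ia}z_{j(i,a)}$. On sign vectors,

$$\ell_i^2-1=\frac1K\sum_{d\ne0}\sum_{a\in G}\beta(a)\beta(a+d)\,\zeta_a\zeta_{a+d}.$$

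The set $\{a,a+d\}\triangle\{0,d\}$ belongs to $\mathcal H$. By (4), $\tilde E[\zeta_a\zeta_{a+d}p]=\tilde E[\zeta_0\zeta_dp]$ whenever $\deg p\le2k-2$. For $d\ne0$, the function $a\mapsto\beta(a)\beta(a+d)$ is a nontrivial character up to sign, so its sum is zero. This proves the assertion. ∎

PROPOSITION 3.5. *There is an objective $f$ in at most $2^{30K}k$ variables with $\operatorname{opt}(f)\le46/K$, and a pseudo-expectation of level $k$ with $\lambda:=\tilde Ef\ge1$. If $k\ge2$, then also $\tilde E(f-\lambda)^2=0$.*

*Proof.* Let $Q$ be the matrix of

$$F(z,w)=\frac1m\|z\|_2^2-\frac1{4Km}\sum_{i=1}^N(w_i-\ell_i(z))^2. \tag{5}$$

On the solid cube, $F\le45/K$. Indeed, if the first term exceeds $45/K$, then the subtracted term is at least 1 by Proposition 3.2, so $F\le0$.

Put $D=N/(4Km)=2\cdot8^K$. The coefficient vector of each $\ell_i$ has squared norm at most $K$. Hence $-D(K+1)\le\operatorname{tr}Q\le0$.

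Apply Proposition 3.1 with $R=DK(K+1)$. The resulting objective satisfies $\operatorname{opt}(f)\le46/K$. Since $R\le2^{5K}$ and $m+N\le2^{5K}m$, it has at most $2^{30K}k$ variables.

Substitute $z_j$ for every copy of $z_j$, and $\ell_i(z)$ for every copy of $w_i$. This substitution does not increase degrees. By Proposition 3.4 it defines a pseudo-expectation of level $k$ in the new variables. It sends $F(\bar x)$ to $\|z\|_2^2/m$, which equals 1 on sign vectors. The assertions follow with $\lambda=1-\operatorname{tr}Q/R$. ∎

THEOREM 3.1. *For all $1\le k\le n$,*

$$c\log(2n/k)\le\operatorname{gap}(\mathrm{Las}_k(n))\le C\log(2n/k).$$

*Proof.* The upper bound is Theorem 2.1. Every gap is at least 1, so for the lower bound we may assume $n\ge2^{120}k$. Let $K$ be the largest power of 4 not exceeding $\frac1{30}\log(n/k)$. Then $K\ge\frac1{120}\log(n/k)$. Extend the objective of Proposition 3.5 to $n$ variables by zero coefficients. The gap is at least $K/46$. ∎

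For the maximum cut problem with total weight 1, Charikar and Wirth [6] round a semidefinite value $\frac12+\varepsilon$ to a cut of weight $\frac12+c\varepsilon/\log(1/\varepsilon)$. This is optimal for the first level [13], and improving its order is NP-hard [12]. Our construction shows that it remains optimal at linear levels.

THEOREM 3.2. *For arbitrarily small $\varepsilon>0$ there are graphs with arbitrarily large numbers $n$ of vertices, and nonnegative edge weights of sum 1, with the following properties. The maximum cut is at most $\frac12+C\varepsilon/\log(1/\varepsilon)$. The Lasserre bound at some level $k\ge\varepsilon^{10}n$ is at least $\frac12+\varepsilon$.*

*Proof.* Keep the notation of Proposition 3.5. Let $\hat Q$ be the matrix of $F(\bar x)$ in the replicated variables. Let $B$ be the matrix obtained in the same way from

$$\frac1m\|z\|_2^2+\frac1{4Km}\sum_i\Big(w_i+K^{-1/2}\sum_az_{j(i,a)}\Big)^2.$$

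Then $B\succeq0$, $B_{uv}\ge|\hat Q_{uv}|$ and $\operatorname{tr}B\le2/K$. The entries of $B$ sum to $W=1+D(1+\sqrt K)^2$.

Take two vertices $(u,\pm1)$ for each variable $x_u$. For $u<v$, join $(u,\sigma)$ to $(v,\tau)$ with weight $(B_{uv}-\sigma\tau\hat Q_{uv})/2$. The total weight is $W'=W-\operatorname{tr}B\in[W/2,W]$.

Any assignment of signs to the vertices has the form $(u,\sigma)\mapsto b_u+\sigma x_u$ with $|b_u|,|x_u|\le1$. The fraction of the weight that it cuts is

$$\frac12+\frac1{2W'}\Big(f(x)-\sum_{u\ne v}B_{uv}b_ub_v\Big)\le\frac12+\frac{\operatorname{opt}(f)+\operatorname{tr}B}{2W'}\le\frac12+\frac{48}{KW}.$$

On the other hand, the substitution $(u,\sigma)\mapsto\sigma x_u$ gives a level $k$ value of at least $\frac12+\varepsilon$, where $\varepsilon=1/(2W)$.

Here $\log(1/\varepsilon)=O(K)$ and $\varepsilon\le8^{-K}/4$. Since $n\le2^{30K+1}k$, we have $k\ge\varepsilon^{10}n$. Finally, $\varepsilon$ depends only on $K$, while $k$ is arbitrary. ∎

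## IV. Branching and semidefinite lifts

A *branching tree* is a binary tree in which each inner node splits into the cases $y_{ij}=1$ and $y_{ij}=-1$, for some $i\le j$. At a leaf with consistent equations, the substitutions $x_i=\pm x_j$ and $x_i=\pm1$ reduce $f$ to a constant plus an objective in the remaining variables.

The *level $k$ bound* of the leaf is the value of the level $k$ relaxation of this reduced problem. It incorporates every valid inequality in at most $k$ of the remaining variables. The proof below follows the Prover–Delayer argument of [23].

THEOREM 4.1. *Let $k,T\ge1$ be integers with $k+\log T\le n$. There is a nonzero objective $f$ in $n$ variables such that every branching tree with at most $T$ leaves has a leaf whose level $k$ bound is at least*

$$c\log\Big(\frac{2n}{k+\log T}\Big)\operatorname{opt}(f).$$

*Proof.* Put $h=k+2\lfloor\log T\rfloor+2\le3(k+\log T)$. Some leaf always has bound at least $\operatorname{opt}(f)$, so we may assume $n\ge2^{120}h$. As in Theorem 3.1, Proposition 3.5 gives an objective $f$ and a pseudo-expectation of level $h$ with

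$$\tilde E(f-\lambda)^2=0,\qquad \lambda\ge c\log(n/h)\operatorname{opt}(f).$$

Descend from the root. At a node, let $e$ and $1-e$ be the indicators of the two branches; they have degree at most 2. If one has pseudo-expectation zero, follow the other and leave $\tilde E$ unchanged. Otherwise follow a branch containing at most half of the node's leaves, and condition on its indicator. We condition at most $\lfloor\log T\rfloor$ times, so the level stays at least $k+2$.

Conditioning preserves every equation $\tilde Ep^2=0$ with $\deg p\le2$. Indeed, the level before conditioning is at least 4, so $\tilde E[ep^2]$ and $\tilde E[(1-e)p^2]$ are nonnegative and have sum zero.

At the leaf we therefore have $\tilde Ef=\lambda$. For each equation on the path, we have $\tilde E(x_i\mp x_j)^2=0$ or $\tilde E(x_i\mp1)^2=0$. Thus the equations hold in the inner product space of affine functions modulo those with $\tilde Ep^2=0$. They are consistent, because $\tilde Ex_i^2=1$, and substituting them changes no moment of degree at most 2. The restriction of $\tilde E$ to the remaining variables gives the reduced problem the value $\lambda$. ∎

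A convex set has a *semidefinite lift of size $r$* if it is an affine image of an affine section of the cone of positive semidefinite $r\times r$ matrices. We use the following result of Lee, Raghavendra and Steurer [18, Theorem 3.8]. Expectations in it are uniform.

PROPOSITION 4.1. *Let $g:\{-1,1\}^m\to[0,1]$, $H:\{-1,1\}^m\to\mathbb R$ and $0<\varepsilon\le1$. Suppose that $EH=1$, that $E[Hp^2]\ge0$ whenever $\deg p\le k$, and that $E[Hg]<-\varepsilon$. Let $n\ge2m$. Suppose there are positive semidefinite $r\times r$ matrices $Z_S,X_x$ with $g(x_S)=\operatorname{tr}(Z_SX_x)$ for all $m$-subsets $S$ of $\{1,\dots,n\}$ and all $x\in\{-1,1\}^n$. Then*

$$r\ge\Big(\frac{c\,\varepsilon n}{km^2\|H\|_\infty\log n}\Big)^{k/2}\Big(\frac{\varepsilon}{\|H\|_\infty}\Big)^{3/2}\sqrt{Eg}.$$

THEOREM 4.2. *For each integer $d\ge1$ and all $n\ge n_0(d)$, every relaxation $P$ of $\mathrm{CH}(M_n)$ with a semidefinite lift of size at most $n^d$ satisfies $\operatorname{gap}(P)\ge(c/d)\log n$.*

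*Proof.* Put $k=3d$ and $m=\lfloor n^{1/(100k)}\rfloor$. For large $n$, Theorem 3.1 gives an objective $f$ in $m$ variables and a pseudo-expectation of level $k$ with

$$\operatorname{opt}(f)=1,\qquad \lambda=\tilde Ef\ge c\log(2m/k)>4.$$

Averaging $f$ over the sets $x_ix_j=\pm1$ and $x_i=\pm1$ shows that its coefficients lie in $[-1,1]$. Also $|\tilde Ex^S|\le1$ for $|S|\le2k$, by the Cauchy–Schwarz inequality. Hence $|f|\le m^2$ and $\lambda\le m^2$. Put

$$g=\frac{\lambda/2-f}{2m^2},\qquad H=\sum_{|S|\le2k}(\tilde Ex^S)\,x^S.$$

These satisfy the conditions on $g$ and $H$ in Proposition 4.1 with $\varepsilon=m^{-2}$. Moreover, $Eg\ge m^{-2}$ and $\|H\|_\infty\le m^{3k}$.

Suppose that $\operatorname{gap}(P)\le\lambda/2$. Then all the inequalities $g(x_S)\ge0$, written in the coordinates $y_{ij}$, are valid on $P$.

Restrict the lift to the smallest face of the semidefinite cone containing its feasible set, so that it is strictly feasible. Choose a feasible $X_x$ above the vertex corresponding to each $x$. Semidefinite duality gives $g(x_S)=\operatorname{tr}(Z_SX_x)+t_S$ with $Z_S\succeq0$ and $t_S\ge0$. This is a factorization of size at most $n^d+1$.

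For large $n$, Proposition 4.1 requires size at least $(n^{0.9})^{k/2}n^{-0.1}\ge n^{1.25d}$, a contradiction. ∎

By Proposition 1.1, the first Lasserre relaxation is therefore optimal, up to a factor $O(d)$, among all relaxations with lifts of size $n^d$.

## V. Hardness of approximation

A relaxation may admit polynomial-time optimization without having a small lift. We now treat arbitrary polynomial algorithms.

The reduction in [2] encodes labels by long codes, whose size is exponential in the number of labels. We replace them by a family whose size is polynomial in the number of labels and exponential only in the desired gap $K$. The decomposition below is of the type used by Montgomery-Smith for Rademacher sums [21].

Let $\Omega=\{-1,1\}^d$. For $\mu\in\mathbb R^\Omega$ and $T\subseteq\{1,\dots,d\}$, put $\hat\mu(T)=\sum_a\mu(a)\prod_{j\in T}a_j$. Norms and inner products are not normalized.

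PROPOSITION 5.1. *Let $K$ be a power of 2 with $64\le K\le2^d$. In time $2^{O(d+K)}$ one can construct a family $\mathcal S\subseteq\{-1,1\}^\Omega$ of size at most $2^{9d+K}$, containing all characters, with the following property. If $|\langle s,\mu\rangle|\le1$ for all $s\in\mathcal S$, then $\mu=\mu'+\mu''$, where $\mu'$ is the restriction of $\mu$ to a subset and*

$$\|\mu'\|_1\le2,\qquad \|\mu''\|_2^2\le2^{14}/K.$$

*Proof.* Let $h:\Omega\to\{1,\dots,K\}$ and $\epsilon:\Omega\to\{-1,1\}$ be independent random functions, each with uniform, 4-wise independent values. Polynomials of degree at most 3 over $\mathbb F_{2^d}$ provide a sample space of size $2^{4d}$ for each.

Let $\mathcal S$ consist of the characters and all functions $a\mapsto\epsilon(a)\tau_{h(a)}$ with $\tau\in\{-1,1\}^K$. Put

$$X_b=\sum_{h(a)=b}\epsilon(a)\mu(a).$$

The hypothesis gives $\sum_b|X_b|\le1$ for every outcome.

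Let $U$ consist of $K/64$ coordinates at which $|\mu|$ is largest, and let $\mu'$ be the restriction to $U$. For $a\in U$, let $I_a$ be the indicator that no other member of $U$ has the same value of $h$. Then $EI_a\ge1/2$, and

$$1\ge E\sum_{a\in U}I_a\operatorname{sign}(\mu(a))\,\epsilon(a)X_{h(a)}=\sum_{a\in U}|\mu(a)|\,EI_a.$$

Hence $\|\mu'\|_1\le2$ and $\|\mu''\|_\infty\le128/K$.

Put $\sigma^2=\|\mu''\|_2^2/K$, and suppose that $\sigma>128/K$. The contribution $X_b''$ of $\mu''$ to $X_b$ satisfies

$$E(X_b'')^2=\sigma^2,\qquad E(X_b'')^4\le3\sigma^4+\|\mu''\|_\infty^2\sigma^2\le4\sigma^4.$$

By the Paley–Zygmund inequality, $|X_b''|\ge\sigma/2$ with probability at least $9/64$. Since $\Pr(b\in h(U))\le1/64$, we obtain $E|X_b|\ge\sigma/16$. Summing over $b$ gives $K\sigma\le16$, a contradiction. ∎

In the *clause–variable game* of a 3-CNF formula, one player receives a uniformly random clause and the other a uniformly random variable of that clause. They win if the first gives a satisfying assignment of the clause which agrees with the value given by the second. The PCP theorem [3] and the parallel repetition theorem [24] give the following.

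PROPOSITION 5.2. *There are a constant $\theta\in(0,1)$ and a polynomial reduction from SAT to formulas with three distinct variables in each clause, with the following properties. Satisfiable inputs give satisfiable formulas. For unsatisfiable inputs, the $j$-fold parallel repetition of the clause–variable game has value at most $\theta^j$ for every $j$.*

We use a repetition in which only a few clauses are replaced by variables. This idea, together with a covering estimate similar to Proposition 5.3, is due to Khot and Safra [14].

Fix an integer $r\ge4$, and put $t=r^3$, $\beta=r^{-2}$ and $d=3t$. The first player receives a tuple $u$ of $t$ independent random clauses. The second receives a tuple $v$, obtained by replacing each clause, independently with probability $\beta$, by a random one of its variables.

The first player's answer $a\in\Omega$ is *admissible* if each of its $t$ triples satisfies the corresponding clause. The players win if $a$ is admissible and the second answer is the restriction of $a$ to the retained positions.

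Condition on the set of replaced positions and on all the other clauses. For an unsatisfiable input, this shows that the value of the game is at most

$$(1-\beta+\beta\theta)^t\le e^{-(1-\theta)r}. \tag{6}$$

For $\mu\in\mathbb R^\Omega$, let $\pi_{uv}\mu$ be its marginal on the retained positions.

PROPOSITION 5.3. *For every $u$ and every $\mu\in\mathbb R^\Omega$,*

$$E_{v|u}\|\pi_{uv}\mu\|_2^2\le e\,\|\mu\|_2^2+e^{-r/32}\max_T\hat\mu(T)^2.$$

*Proof.* By Parseval's identity, $\|\mu\|_2^2$ is the uniform average of $\hat\mu(T)^2$. The left side is its average under the law $\nu$ obtained by choosing $v$ and then a uniform subset $T$ of the retained positions.

Write $T=(T_1,\dots,T_t)$ with $T_j\subseteq\{1,2,3\}$. The density of $\nu$ with respect to the uniform law is

$$\prod_j(1+\beta\eta_j)\le\exp\Big(\beta\sum_j\eta_j\Big),$$

where $\eta_j$ equals $3$, $1/3$ or $-1$ according as $|T_j|=0$, $|T_j|=1$ or $|T_j|\ge2$.

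Under $\nu$, the $\eta_j$ are independent with mean $5\beta/3$. So $\beta\sum_j\eta_j$ has mean $5/(3r)\le1/2$. By Hoeffding's inequality, it exceeds 1 with probability at most $\exp(-1/(32\beta^2t))=e^{-r/32}$. Outside this event the density is at most $e$. ∎

THEOREM 5.1. *There is $c>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O((\log\log n)^3)})$, no deterministic polynomial algorithm computes, for all large $n$ and all rational objectives $f$ in $n$ variables, a number $V$ with*

$$\operatorname{opt}(f)\le V\le c\log n\cdot\operatorname{opt}(f).$$

*Proof.* Take a formula from Proposition 5.2 with $m$ clauses. We may assume that $m$ is large, by repeating all clauses equally often. Put $r=\lceil C_0\log\log m\rceil$, and let $K$ be the least power of 2 with $K\ge t\log m$. For a sufficiently large constant $C_0$,

$$e^{-(1-\theta)r}\le1/K,\qquad e^{-r/32}\le1/K,\qquad 64\le K\le2^d.$$

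Also $K=O(\log m\,(\log\log m)^3)$.

Consider the space of families $\mu=(\mu_u)$ in which each $\mu_u\in\mathbb R^\Omega$ is supported on the answers admissible for $u$. With $\mathcal S$ from Proposition 5.1, define

$$\Phi(\mu)=E_v\big\|E_{u|v}\,\pi_{uv}\mu_u\big\|_2^2,\qquad \Lambda\mu=\big(\langle s,\mu_u\rangle\big)_{u,\ s\in\mathcal S}\in\mathbb R^N.$$

Here $N\le m^t2^{27t+K}\le2^{3K}$. The map $\Lambda$ is injective, since $\mathcal S$ contains the characters.

If the formula is satisfiable, let $\mu_u$ be the unit mass at the answer given by a fixed satisfying assignment. Then

$$\Phi(\mu)=1,\qquad \Lambda\mu\in\{-1,1\}^N. \tag{7}$$

We claim that, for an unsatisfiable input,

$$\Phi(\mu)\le\gamma\|\Lambda\mu\|_\infty^2\quad\text{for all }\mu,\qquad\text{where }\gamma=2^{17}/K. \tag{8}$$

Assume $\|\Lambda\mu\|_\infty\le1$, and decompose each $\mu_u$ by Proposition 5.1. The vectors $p_u=|\mu_u'|/2$ and $q_v=E_{u|v}\pi_{uv}p_u$ are nonnegative and have mass at most 1. They can be completed to randomized strategies for the two players. Each $p_u$ is supported on admissible answers, so (6) gives

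$$\Phi(\mu')\le4E_v\|q_v\|_2^2=4E_{u,v}\langle q_v,\pi_{uv}p_u\rangle\le4/K.$$

The Fourier coefficients of $\mu_u''$ have absolute value at most $1+\|\mu_u'\|_1\le3$. By convexity and Proposition 5.3,

$$\Phi(\mu'')\le E_{u,v}\|\pi_{uv}\mu_u''\|_2^2\le(2^{14}e+9)/K.$$

Now (8) follows from $\Phi(\mu)\le2\Phi(\mu')+2\Phi(\mu'')$.

It remains to produce an objective. Put $\Lambda^+=(\Lambda^T\Lambda)^{-1}\Lambda^T$ and $\Pi=\Lambda\Lambda^+$. Thus $\Pi$ is the orthogonal projection onto the image of $\Lambda$. Define

$$F(w)=\Phi(\Lambda^+w)-2\gamma\|w-\Pi w\|_2^2.$$

The trace $\tau$ of this form is at least $-2\gamma N$. For an unsatisfiable input and $\|w\|_\infty\le1$, inequality (8) gives

$$\Phi(\Lambda^+w)\le\gamma\|\Pi w\|_\infty^2\le\gamma(1+\|w-\Pi w\|_2)^2,$$

and hence $F(w)\le2\gamma$. Since $\tau$ is the mean of $F$ over sign vectors, we may declare the input satisfiable if $\tau>2\gamma$.

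Otherwise apply Proposition 3.1 with $R=N$. We obtain an objective in $n=N^2\le2^{6K}$ variables. By (7) and the last estimate,

$$\operatorname{opt}(f)\ge1-2\gamma\ge\tfrac12\quad\text{for satisfiable inputs},\qquad \operatorname{opt}(f)\le4\gamma\quad\text{for unsatisfiable inputs}.$$

Since $4\gamma\log n\le6\cdot2^{19}$, an approximation within $c\log n$ distinguishes these cases when $c$ is small enough. All the data are rational and are computed in time $2^{O(K)}=m^{O((\log\log m)^3)}$. ∎

Under the same complexity assumption, every family of relaxations of $\mathrm{CH}(M_n)$ over which one can optimize in polynomial time has gap at least $c\log n$ for infinitely many $n$. We do not know whether the assumption can be weakened to $\mathrm P\ne\mathrm{NP}$.
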